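# Bayesian Parameter Inference for the Rough Heston Model: A Bernstein–von Mises Theorem for Unit-Time Returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the posterior distribution of the parameters of the rough Heston model when only $T$ unit-time log-returns are observed. The variance is a hidden square-root stochastic Volterra process with Hurst parameter $H\in(0,\frac12)$ and positive mean reversion. The log-price has constant drift and leverage $|\rho|<1$. We prove that the exact likelihood is locally asymptotically normal at every parameter value, with a positive definite information matrix, jointly in all six parameters including $H$. For compactly supported priors whose density is bounded, and continuous and positive at the true value, we deduce a Bernstein–von Mises theorem. The posterior mean is efficient at rate $T^{-1/2}$ and credible intervals have the correct asymptotic coverage. The initial variance cannot be estimated consistently, and it does not affect these conclusions. The proof uses the infinite divisibility of the returns in place of a complete-data likelihood.

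## 1 Introduction

Stochastic Volterra equations (SVEs) with a square-root diffusion coefficient are a standard description of volatility, the main example being the rough Heston model [13]. Volatility is not observed, so the parameters have to be inferred indirectly. Jasra, Ruzayqat and Wu [16] develop multilevel particle Markov chain Monte Carlo for Bayesian inference in such models. They apply it to daily index returns, with the Hurst parameter among the unknowns. Their analysis concerns the cost of approximating the posterior for a fixed data set. In this article we ask the statistical question behind that computation. Does the posterior learn the parameters from returns alone, and can its credible intervals be trusted?

For hidden Markov models, asymptotic normality of the maximum likelihood estimator and of the posterior is classical under uniform mixing conditions [4, 9, 10]. Douc, Olsson and Roueff [11] prove posterior consistency on non-compact state spaces, and leave the Bernstein–von Mises theorem open even in that Markov setting. For rough volatility there are moment estimators based on realized variance [5] and a high-frequency minimax theory [8]. The Volterra square-root process has a stationary regime [14], and drift estimation from its observed path is studied in [3]. The closest result that we know of is [23]. It obtains local asymptotic normality (LAN) for a fractional volatility model whose latent process is Gaussian, so that a complete-data likelihood ratio is available.

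The rough Heston model has no such ratio, since a path of the variance determines $H$ and the volatility of volatility. Differentiating the variance in the parameter for a fixed Brownian path is also problematic, because pathwise uniqueness fails [15, 22]. Moreover the variance is not Markov and its law has an atom at zero [6].

We prove LAN and a Bernstein–von Mises theorem for this model, with no regularization of the square root and no smallness condition. Identifiability and non-singularity of the information are proved rather than assumed. To our knowledge these are the first results of this kind for the model.

The proof starts from the fact that the return sequence is a sum of any number of independent return sequences of the same type. A derivative in the parameter multiplies the characteristic function by an integral of products of a few elementary factors. We represent each factor by a square-integrable weight on its own summand. A conditional central limit theorem for the summands then turns the Taylor series of the likelihood ratio into the generating series of the Hermite polynomials.

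The scope is as follows. We use the rough Heston kernel, proportional to $t^{H-1/2}$, whereas [16] writes $Ct^{H}$. The latter kernel and the state-space example of [16] are not covered. Our results concern the exact posterior, not a time discretization of it, and the prior has compact support.

Section 2 gives the model and its affine structure. Section 3 states the theorems and the four propositions on which they rest. The proofs are in the appendices.

## 2 Model

### 2.1 Stochastic Volatility Model

Let
$$\theta=(r,\kappa,\lambda,\nu,\rho,H)\in\Theta:=\mathbb R\times(0,\infty)^3\times(-1,1)\times(0,\tfrac12),$$
and put $\alpha=H+\frac12$ and $K(t)=t^{\alpha-1}/\Gamma(\alpha)$. For an initial variance $v\ge0$, consider
$$
\begin{aligned}
V_t&=v+\int_0^tK(t-s)\{(\kappa-\lambda V_s)ds+\nu\sqrt{V_s}\,dW_s\},\\
X_t&=rt+\int_0^t\sqrt{V_s}\,d\{\rho W_s+\sqrt{1-\rho^2}B_s\},
\end{aligned}\tag{2.1}
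$$
where $W$ and $B$ are Brownian motions and $B$ is independent of $(V,W)$. The data are the returns $Y_j=X_j-X_{j-1}$, $j\in\mathbb N=\{1,2,\dots\}$. Their law on $\mathbb R^{\mathbb N}$ is $Q_{\theta,v}$. Conditioning on $(V,W)$ gives
$$Y_j=a_j+\sigma_j\varepsilon_j,\qquad \sigma_j^2=(1-\rho^2)\int_{j-1}^jV_s\,ds,\tag{2.2}$$
where the $\varepsilon_j$ are independent standard Gaussians, independent of the sequences $(a,\sigma)$. The density of $Y_{1:T}$ is denoted by $p_{\theta,v}$, and the posterior is
$$\Pi(d\theta,dv\mid Y_{1:T})\propto p_{\theta,v}(Y_{1:T})\,\pi(\theta)d\theta\,\pi_0(dv).$$

Throughout, $C$ is a finite constant that does not depend on $T$ and is uniform for parameters in compact sets. The shift is $(\tau Y)_j=Y_{j+1}$, and $\widehat Q$ is the characteristic function of a law $Q$.

### 2.2 Affine Structure

Write $(k\star g)(t)=\int_0^\infty k(a)g(t+a)da$. Put $\ell(t)=t^{-\alpha}/\Gamma(1-\alpha)$, so that the ordinary convolution $K*\ell$ equals one. The function with Laplace transform $(z^\alpha+\lambda)^{-1}$ is
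$$R(t)=\int_0^\infty e^{-zt}\varrho(z)dz,\qquad \varrho(z)=\frac{\sin\pi\alpha}{\pi}\,\frac{z^\alpha}{z^{2\alpha}+2\lambda z^\alpha\cos\pi\alpha+\lambda^2}.\tag{2.3}$$
Thus $R$ is decreasing, $\int R=1/\lambda$, and $R(t)\le C\min(t^{\alpha-1},t^{-\alpha-1})$. In particular $R\in L^2$. Differentiating $\varrho$ in $\theta$ costs only logarithmic factors, so $\theta\mapsto R$ is smooth with values in $L^1((1+\sqrt t)dt)$.

We use the following published facts [1, 2, 12]. In (F1) and (F2), $\kappa$ may be a bounded non-negative function of time.

**(F1)** Equation (2.1) has a continuous weak solution with $V\ge0$. It is unique in law, its moments are locally bounded, and
$$V_t=m(t)+\nu\int_0^tR(t-s)\sqrt{V_s}\,dW_s,\qquad m=R*(\kappa+v\ell).\tag{2.4}$$

**(F2)** Let $u$ be a real step function with compact support. The Riccati equation
$$\psi=R\star F,\qquad F=\tfrac12(iu)^2+\rho\nu(iu)\psi+\tfrac12\nu^2\psi^2\tag{2.5}$$
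has a unique continuous solution on $\mathbb R$ that vanishes for large $t$, and $\operatorname{Re}\psi\le0$. If $u$ is supported in $[0,\infty)$, then $M_t=\mathbb E[\exp(i\int u\,dX)\mid\mathcal F_t]$ satisfies
$$
\begin{aligned}
M_0&=\exp\Big(ir\int u+\int_0^\infty(\kappa+v\ell)\psi\Big),\\
dM_t&=M_t\sqrt{V_t}\,\{(\nu\psi+i\rho u)(t)\,dW_t+i\sqrt{1-\rho^2}\,u(t)\,dB_t\}.
\end{aligned}\tag{2.6}
$$

**(F3)** Let $v=0$. Conditionally on $\mathcal F_n$, the characteristic function of $X_{n+\cdot}-X_n$ is given by the formula for $M_0$, with $\kappa+v\ell$ replaced by
$$\mu_n(s)=\kappa+\int_0^n|\ell'(n+s-t)|V_t\,dt.\tag{2.7}$$

The Burkholder–Davis–Gundy (BDG) inequality and (2.4) give $\|V_t\|_p\le C+C\sup_{s\le t}\|V_s\|_p^{1/2}$ for $p\ge2$. Hence $\sup_t\|V_t\|_p\le C$.

Let $\mathsf S$ be the subordinator with Laplace exponent $z^\alpha$. Its $\lambda$-potential density is $R$. Suppose that $b$ and $g$ are bounded, $\operatorname{Re}b\le0$, and $g$ vanishes for large $t$. By the Feynman–Kac formula, the solution of $\chi=R\star(g+b\chi)$ that vanishes for large $t$ is
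$$\chi(t)=\mathbb E\int_0^\infty e^{-\lambda a}\exp\Big(\int_0^ab(t+\mathsf S_{a'})da'\Big)g(t+\mathsf S_a)\,da.\tag{2.8}$$
In particular $|\chi|\le R\star|g|$. Taking $b=i\rho\nu u+\nu^2\psi/2$ and $g=-u^2/2$ gives
$$|\psi|\le\tfrac12R\star u^2.\tag{2.9}$$

The references state (F2) for absolutely continuous $u$. Step functions follow by bounded approximation, since (2.8) gives $|\psi-\psi'|\le CR\star|u-u'|$ for the solutions associated with $u$ and $u'$.

From now on a finitely supported sequence $(u_j)$ is identified with the step function $u(t)=u_{\lceil t\rceil}$. We set
$$q=i\rho\nu u+\nu^2\psi .$$
The linearization of (2.5) is $\chi\mapsto\chi-R\star(q\chi)$. By (2.8) it is invertible on $L^1\cap L^\infty$ of any half-line $(-\infty,n]$. The implicit function theorem shows that $\psi$ is jointly smooth in $(\theta,u)$ with values in this space, for $u$ with a fixed finite support.

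### 2.3 Convolution Structure

Put $R_j=R\star1_{(j-1,j]}$, so that $\sum_{j\in\mathbb Z}R_j=1/\lambda$. Let $\mu$ be a locally finite positive measure with $\int R_jd\mu<\infty$ for all $j$. Approximating $\mu$ by bounded densities in (2.6) shows that $\exp\int\psi\,d\mu$ is the characteristic function of a random sequence $y$. By (2.9),
$$\mathbb Ey_j^2\le\int R_j\,d\mu.\tag{2.10}$$
For $\mu$ on $[0,\infty)$, let $Q_\theta[\mu]$ be the law of $(r+y_j)_{j\ge1}$.

Define
$$
\begin{aligned}
\Psi_{\theta,v}(u)&=ir\sum_j u_j+\int_0^\infty(\kappa+v\ell)\psi=ir\sum_j u_j+\int_0^\infty mF,\\
\overline\Psi_\theta(u)&=ir\sum_j u_j+\kappa\int_{\mathbb R}\psi=ir\sum_j u_j+\frac\kappa\lambda\int_{\mathbb R}F.
\end{aligned}\tag{2.11}
$$
Then $\widehat Q_{\theta,v}=e^{\Psi_{\theta,v}}$, while $e^{\overline\Psi_\theta}$ defines a stationary law $P_\theta$ on $\mathbb R^{\mathbb Z}$. We have $m(t)-\kappa/\lambda=(\lambda v-\kappa)\int_t^\infty R=O((1+t)^{-\alpha})$. With (2.9), this gives, for $u$ supported in $\mathbb N$,
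$$|\mathbb E_{\theta,v}e^{iu\cdot\tau^nY}-\widehat P_\theta(u)|\le C_u(1+n)^{-\alpha}.\tag{2.12}$$
So $P_\theta$ is the limit of the model started at time $-n$.

For $x>0$, the convolution powers $Q^x_{\theta,v}$ and $P_\theta^x$ are the same models with $(r,\kappa,v)$ multiplied by $x$. We refer to independent summands with such laws as *layers*. The law $Q^x_{\theta,0}$ is a convolution factor of $Q^x_{\theta,v}$. Extended by zeros, it is also a convolution factor of $P^x_\theta$.

## 3 Results and Analysis

### 3.1 Main Results

Fix any $\theta_0\in\Theta$ and write $P=P_{\theta_0}$. Proposition 3.2 below shows that each $Q_{\theta_0,v}$ is equivalent to $P$ on $\mathbb R^{\mathbb N}$. Let $D_v>0$ be its density. Convergence in probability therefore has the same meaning under all these laws.

**Theorem 3.1.** *There are a positive definite $6\times6$ matrix $I$ and statistics $\Delta_T=\Delta_T(Y_{1:T})$, neither depending on $v$, with the following properties. Under $P$ and under every $Q_{\theta_0,v}$, $\Delta_T$ converges in law to $\mathcal N(0,I)$. For every $h\in\mathbb R^6$ and $v\ge0$,*
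$$\log\frac{p_{\theta_0+h/\sqrt T,v}(Y_{1:T})}{p_{\theta_0,v}(Y_{1:T})}=h^\top\Delta_T-\tfrac12h^\top Ih+o_P(1).$$

**Assumption 1.** The prior density $\pi$ is bounded, vanishes outside a compact subset of $\Theta$, and is continuous and positive at $\theta_0$. The probability measure $\pi_0$ has compact support in $[0,\infty)$.

**Theorem 3.2.** *Let Assumption 1 hold, and let the data have law $P$ or $Q_{\theta_0,v_0}$ for some $v_0\ge0$. Put $\pi_\infty(dv)\propto D_v\,\pi_0(dv)$. Then, in probability,*
$$\Big\|\Pi\big((\sqrt T(\theta-\theta_0),v)\in\cdot\mid Y_{1:T}\big)-\mathcal N(I^{-1}\Delta_T,I^{-1})\otimes\pi_\infty\Big\|_{\rm tv}\longrightarrow0.$$
*The posterior mean $\hat\theta_T$ satisfies $\sqrt T(\hat\theta_T-\theta_0)=I^{-1}\Delta_T+o_P(1)$.*

The proofs are in Appendices E and F. The theorems have three consequences.

First, the equal-tailed posterior interval for any coordinate of $\theta$, including $H$, has asymptotic frequentist coverage equal to its credibility level.

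Second, $\hat\theta_T$ is regular and attains the Hájek–Le Cam bound [20, Chapter 8]. Thus $T^{-1/2}$ is the optimal rate for estimating roughness from unit-time returns.

Third, no estimator of the initial variance is consistent, and its limiting posterior is equivalent to its prior. Since $v_0$ need not lie in the support of $\pi_0$, fixing the initial variance at a wrong value does not change the limiting inference for $\theta$.

### 3.2 Weights

A *symbol* is a complex function $\Xi(u)$ of a finitely supported real sequence. Let $Q$ be a law on $\mathbb R^J$, where $J\subset\mathbb Z$. We call $w\in L^1(Q)$ the *weight* of $\Xi$ under $Q$ if
$$\Xi(u)\widehat Q(u)=\mathbb E_Q[we^{iu\cdot Y}]\qquad\text{for all $u$ supported in $J$.}\tag{3.1}$$
Set $\|\Xi\|_{p,Q}=\|w\|_{L^p(Q)}$, with value $\infty$ if there is no weight. A weight is unique, and it is centered if $\Xi(0)=0$. All our symbols satisfy $\Xi(-u)=\overline{\Xi(u)}$, so their weights are real. Besides Minkowski's integral inequality, we use three rules.

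**(W1)** A variable on a larger probability space that satisfies (3.1) is said to *represent* $\Xi$. Its conditional expectation given $Y$ is the weight. A product of representatives on independent summands represents the product of their symbols. Hence
$$\|\Xi\,\Xi'\|_{p,Q*Q'}\le\|\Xi\|_{p,Q}\|\Xi'\|_{p,Q'},$$
and norms do not increase under convolution or marginalization.

**(W2)** Trigonometric polynomials are dense in $L^2(Q)$. So $\|\Xi\|_{2,Q}\le C$ if and only if, for all finite sums,
$$\Big|\sum_k c_k\Xi(u^k)\widehat Q(u^k)\Big|\le C\Big\|\sum_kc_ke^{iu^k\cdot Y}\Big\|_{L^2(Q)}.$$
Such a bound is preserved under pointwise limits of $\Xi$ and $\widehat Q$.

**(W3)** Suppose that laws $Q_y$, $0\le y\le\eta$, satisfy $\widehat Q_y=\widehat Q_0e^{y\Xi}$ and have a common convolution factor $Q$. Integrating the derivative in $y$ gives $\|Q_\eta-Q_0\|_{\rm tv}\le\eta\|\Xi\|_{1,Q}$.

Now let $Q$ be $Q_{\theta,0}$, with times $t>0$, or $P_\theta$, with times $t\in\mathbb R$. A family of symbols $\Xi(t)$ is *bounded* for $Q$ if $\sup_t\|\Xi(t)\|_{2,Q^x}\le C_x$ for every $x>0$. It is *Bessel* if, in addition,
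$$\Big\|\int\phi(t)\Xi(t)dt\Big\|_{2,Q^x}\le C_x\|\phi\|_{L^2}$$
for every compactly supported $\phi$.

Both classes are preserved by $\Xi\mapsto k\star\Xi$ for $k\in L^1$. Products of bounded families are bounded. The product of a bounded family and a Bessel family is Bessel: put them on independent layers and condition on the first layer.

### 3.3 Mathematical Analysis

Four propositions underlie the theorems. They are proved in Appendices A–D. The first contains the main estimate.

**Proposition 3.1.**

*(i) Let $\theta,\theta'$ lie in a compact set, let $x>0$, and let $Q$ be the marginal of $Q^x_{\theta,0}$ on any $J\subset\mathbb N$. Evaluate $\psi$ and $R_j$ at $\theta'$. Then, for $t\in\mathbb R$ and every parameter derivative $\partial^k$ of order at most three,*
$$\|iu_j\|_{1,Q}\le C1_{J}(j),\qquad\|\psi(t)\|_{1,Q}\le C\sum_{j\in J}R_j(t),\qquad\|\partial^k\psi(t)\|_{1,Q}\le C.$$

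*(ii) The families $iu(t)$, $\psi_\theta(t)$ and $F_\theta(t)$ are Bessel for $Q_{\theta,0}$ and for $P_\theta$, locally uniformly in $\theta$.*

Say that a stationary sequence $Z$ has *property (S)* if its law is equivalent to the product of the laws of $Z_{\le0}$ and $Z_{>0}$.

**Proposition 3.2.** *Every $P_\theta$ has property (S). On $\mathbb R^{\mathbb N}$ it is equivalent to every $Q_{\theta,v}$.*

For a centered, square-integrable, vector-valued function $w$ of a stationary sequence $Z$, put
$$S_T=T^{-1/2}\sum_{j=0}^{T-1}w\circ\tau^j.$$
Call $w$ *admissible* if $\{|S_T|^2\}$ is uniformly integrable and $\|S_T-\mathbb E[S_T\mid Z_{1:T}]\|_2\to0$.

**Proposition 3.3.** *Let $Z$ be a stationary $\mathbb R^d$-valued sequence with property (S). Then $Z$ is strongly mixing. Let $Y_j=\varphi(Z_j)$ for a measurable $\varphi$, and let $w$ be admissible. Put $A_T=\mathbb E[S_T\mid Y_{1:T}]$ and $\Sigma_T=\operatorname{Cov}(S_T-A_T)$. For every integrable $D$ and every vector $\zeta$,*
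$$\mathbb E[De^{i\zeta\cdot S_T}\mid Y_{1:T}]-\mathbb E[D\mid Y_{>0}]\,e^{i\zeta\cdot A_T-\zeta^\top\Sigma_T\zeta/2}\to0\quad\text{in }L^1,\tag{3.2}$$
$$\mathbb E[De^{i\zeta\cdot A_T}]-\mathbb E[D]\,e^{-\zeta^\top\operatorname{Cov}(A_T)\zeta/2}\to0.\tag{3.3}$$

**Proposition 3.4.** *Let $(\theta,v)$ range over a compact set. For each $A\ge1$ there are events $E_T\in\sigma(Y_{1:T})$ such that, for large $T$,*
$$P(E_T^c)\le CA^{-2},\qquad Q_{\theta,v}(E_T)\le C(\sqrt T|\theta-\theta_0|)^{-8}\quad\text{if }\sqrt T|\theta-\theta_0|\ge A.$$
*The constant $C$ does not depend on $A$.*

## A Proof of Proposition 3.1

We first control the Gaussian component (2.2), which gives part (i). Part (ii) requires an explicit weight for $\psi$.

**Lemma A.1.** *Under $Q^x_{\theta,0}$, $\sup_j\mathbb E\sigma_j^{-p}\le C_p$ for every $p>0$. Suppose that $Q$ has $Q^x_{\theta,0}$ as a convolution factor, and that $Q'$ is the law of a sequence with $\mathbb E\sum y_j^2<\infty$. Then $Q*Q'$ is equivalent to $Q$. In particular $\|\widehat{Q'}\|_{1,Q}=1$.*

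*Proof.* We may take $x=1$. Let $\phi\ge0$ be a translate of a fixed smooth probability density, supported in $(j-1,j)$. Convolving (2.1) with $\ell$ and testing against $\phi$ gives
$$\kappa+\nu\int\phi\sqrt V\,dW=\int V_s\{\lambda\phi(s)-(\ell\star\phi')(s)\}ds\le C\int_{j-1}^jV_s\,ds.$$
Indeed $-\ell\star\phi'$ is bounded and vanishes to the right of the support of $\phi$. To the left it equals $\int\ell'(t-s)\phi(t)dt\le0$.

On the event $\{\int_{j-1}^jV\le\delta\}$, with $\delta$ small, the stochastic integral is therefore below $-\kappa/(2\nu)$. Its quadratic variation is at most $C\delta$ there. The exponential martingale inequality bounds the probability of this event by $e^{-c/\delta}$, which gives the negative moments.

If $y$ is independent of $\sigma$, it follows that $\sum y_j^2/\sigma_j^2<\infty$ almost surely. The equivalence is now the Cameron–Martin theorem, applied conditionally on everything except $\varepsilon$. ∎

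*Proof of Proposition 3.1(i).* By Gaussian integration by parts, $\varepsilon_j/\sigma_j$ represents $iu_j$. This gives the first bound. These variables are orthogonal, so $iu(t)$ is also Bessel.

Take $b=i\rho\nu u+c\psi$ in (2.8), with $c\ge0$ and all quantities evaluated at $\theta'$. Given $\mathsf S$, the exponential of $\int_0^ab(t+\mathsf S_{a'})da'$ is a characteristic function in $u$. This follows from Section 2.3, applied to the occupation measure of the subordinator. That measure is finite, so (2.10) and Lemma A.1 show that the exponential has norm one. By (W1),
$$\|\chi(t)\|_{1,Q}\le\int_0^\infty R(a)\|g(t+a)\|_{1,Q^{1/2}}\,da.\tag{A.1}$$
The choice $c=\nu^2/2$, $g=(iu)^2/2$ gives the second bound.

Differentiating (2.5) gives $\partial^k\psi=g_k+R\star(q\,\partial^k\psi)$. Here $g_k$ is a finite sum of terms, each obtained by applying a derivative of $R$, through $\star$, to a polynomial in $iu$ and lower-order derivatives of $\psi$. The difference $\chi=\partial^k\psi-g_k$ solves $\chi=R\star(qg_k+q\chi)$. The third bound follows from (A.1) and (W1), by induction on the order, simultaneously for all $x>0$. ∎

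**Lemma A.2.** *For $Q_{\theta,0}$, the family $\psi(s)$ is bounded and the family $\psi(s)^2$ is Bessel.*

*Proof.* **Step 1: clusters.** For $0<\epsilon<1$, let $(V^\epsilon,X^\epsilon)$ solve (2.1) with $r=v=0$ and $\kappa(\cdot)=1_{[0,\epsilon]}$. Extend the paths by zero to negative times. Let $N$ be the finite measure $\epsilon^{-1}\operatorname{Law}(X^\epsilon)$.

For a path $\omega$ started at time $s$, define its returns
$$y_j(s)=\omega(j-s)-\omega(j-1-s),\qquad j\ge1.$$
By (2.6), uniformly in $s\ge0$,
$$\psi_\epsilon(s):=\int(e^{iu\cdot y(s)}-1)dN=\frac1\epsilon\Big(\exp\int_s^{s+\epsilon}\psi-1\Big)\longrightarrow\psi(s).$$

Constants below do not depend on $\epsilon$. Put $\beta(t)=(1+|t|)^{-(1+\alpha)/2}$. The process $X^\epsilon$ is a martingale and $\mathbb EV^\epsilon=R*1_{[0,\epsilon]}$. Doob's inequality therefore gives
$$\int y_j(s)dN=0,\qquad\int\sup_{s\le t\le s+1}y_j(t)^2\,dN\le C\beta(j-s)^2.\tag{A.2}$$

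We also have, for $0\le\delta\le1$,
$$\int\Big(\sum_j|y_j(s+\delta)-y_j(s)|^2\Big)^2dN\le C\delta^{2\alpha}.\tag{A.3}$$
To see this, set $U=\bigcup_j[j-s-\delta,j-s]$. By the BDG inequality in $\ell^2$, the left side is at most $C\epsilon^{-1}\mathbb E(\int_UV^\epsilon)^2$. With $\phi=R\star1_U$, equation (2.4) gives
$$\int_UV^\epsilon=\int_0^\epsilon\phi+\nu\int\phi\sqrt{V^\epsilon}\,dW.$$
Now use $0\le\phi\le C\delta^\alpha$ and $\mathbb E\int_0^\infty V^\epsilon=\epsilon/\lambda$.

**Step 2: a representative.** Take a layer $a+\sigma\varepsilon$ with law $Q^x_{\theta,0}$. Independently, take a Poisson process $\mathcal P$ of points $(t,\omega)$, $t>0$, with intensity $x\kappa\,dt\,N(d\omega)$. Set
$$Y=a+\sigma\varepsilon+xr+\sum_{(t,\omega)\in\mathcal P}y(t).$$
Each coordinate involves finitely many points. As $\epsilon\to0$, the law of $Y$ tends to $Q^{2x}_{\theta,0}$.

Write $\langle y,y'\rangle=\sum y_jy_j'/\sigma_j^2$, with associated norm $|y|_\sigma$, and put
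$$\mathcal E(y)=\exp\Big(\sum_jy_j\varepsilon_j/\sigma_j-\tfrac12|y|_\sigma^2\Big).$$
Given $(a,\sigma)$, multiplication by $\mathcal E(y)$ shifts $Y$ by $y$. Also $\mathbb E[\mathcal E(y)\mathcal E(y')\mid a,\sigma]=e^{\langle y,y'\rangle}$.

This device is useful only for small $y$. A large cluster will instead be obtained from a point of $\mathcal P$, followed by a small Gaussian correction of its starting time. Define
$$\mathcal L_s=\{\omega:|y(s)|_\sigma>1\},\qquad G_s(\omega)=\{t\in[s,s+1]:|y(s)-y(t)|_\sigma\le1\}.$$
By (A.2), $N(\mathcal L_s)\le C\sum_j\sigma_j^{-2}\beta(j-s)^2$. All its moments are bounded, by Lemma A.1.

If the Lebesgue measure $|G_s|$ is below $\delta/2$, then at least half of $[s,s+\delta]$ lies outside $G_s$. Markov's inequality, (A.3) and Lemma A.1 give $\mathbb EN(|G_s|<\delta/2)\le C\delta^{2\alpha}$. Since $2\alpha>1$,
$$\mathbb E\int_{\mathcal L_s}|G_s|^{-1}dN\le C.\tag{A.4}$$

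Now set
$$w_s=\int_{\mathcal L_s^c}\{\mathcal E(y(s))-1\}dN+\frac1{x\kappa}\sum_{(t,\omega)\in\mathcal P}\frac{1_{\mathcal L_s}(\omega)1_{G_s(\omega)}(t)}{|G_s(\omega)|}\,\mathcal E(y(s)-y(t))-N(\mathcal L_s).$$
Apply the Mecke formula [17, Theorem 4.1] conditionally on the first layer. The selected point adds $y(t)$ to $Y$, and the Gaussian factor changes this into $y(s)$. Consequently
$$\mathbb E[w_se^{iu\cdot Y}]=\psi_\epsilon(s)\,\mathbb Ee^{iu\cdot Y}.$$

**Step 3: covariances.** Write $w_s=w_s'+w_s''$, where $w_s'=\mathbb E[w_s\mid a,\sigma,\varepsilon]$. The term $w_s''$ is a compensated Poisson integral over $t\in[s,s+1]$. It is bounded in $L^2$ by (A.4). It is orthogonal to every $w'_{s'}$, and to $w''_{s'}$ when $|s-s'|>1$.

The other term is $w_s'=\int(\mathcal E(z)-1)n_s(dz)$. The measure $n_s$ is supported on $\{|z|_\sigma\le1\}$ and is the sum of two parts:

- the image of $N|_{\mathcal L_s^c}$ under $z=y(s)$;
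- the image of $N|_{\mathcal L_s}$ under $z=y(s)-y(t)$, with $t$ uniform on $G_s$.

By both parts of (A.2),
$$\Big|\int z_j\,dn_s\Big|\le CN(\mathcal L_s)^{1/2}\beta(j-s),\qquad\int z_j^2\,dn_s\le C\beta(j-s)^2.$$

Put $\Omega=\sum_j\sigma_j^{-2}\beta(j-s)\beta(j-s')$. We use $|e^c-1-c|\le c^2$ for $|c|\le1$, and Minkowski's inequality for the quadratic term. This gives
$$\big|\mathbb E[w_s'w_{s'}'\mid a,\sigma]\big|=\Big|\iint(e^{\langle z,z'\rangle}-1)dn_s\,dn_{s'}\Big|\le C\sqrt{N(\mathcal L_s)N(\mathcal L_{s'})}\,\Omega+C\Omega^2.$$
Since $\sum_j\beta(j-s)\beta(j-s')\le C(1+|s-s'|)^{-\alpha}$, we conclude that
$$|\mathbb Ew_sw_{s'}|\le C(1+|s-s'|)^{-\alpha}.\tag{A.5}$$

**Step 4: the limit.** Taking $s=s'$ and applying (W2) shows that $\psi$ is bounded. Let $\tilde w$ be built from an independent copy of the whole construction. Then $\int\phi(s)w_s\tilde w_s\,ds$ represents $\int\phi\psi_\epsilon^2$. Its second moment is at most
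$$C\iint|\phi(s)\phi(s')|(1+|s-s'|)^{-2\alpha}ds\,ds'\le C\|\phi\|_2^2.$$
Another application of (W2) completes the proof. ∎

*Proof of Proposition 3.1(ii).* Each of the three terms of $F$ is Bessel for $Q_{\theta,0}$, by Lemma A.2 and the Bessel property of $iu$. Hence so is $\psi=R\star F$. For $t>0$ these symbols involve only $(u_j)_{j\ge1}$, so (W1) transfers the bounds to $P_\theta$. Stationarity extends them to all times. ∎

## B Proof of Proposition 3.2

We first compare the laws $Q_\theta[\mu]$, and then condition on the past.

**Lemma B.1.** *Let $\mu(ds)=\kappa\,ds+\mu'(ds)$ on $[0,\infty)$. Suppose that $\mu'\ge0$ is locally finite and has a square-integrable density on $(1,\infty)$. Then $Q_\theta[\mu]$ is equivalent to $Q_{\theta,0}$.*

*Proof.* Split $\mu'=\mu'_{\le a}+\mu'_{>a}$ at $a>1$. Lemma A.1 and (2.10) give
$$Q_\theta[\kappa+\mu'_{\le a}]\sim Q_{\theta,0},\qquad Q_\theta[\kappa+\mu'_{>a}]\sim Q_\theta[\mu].$$
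By (W3) and the Bessel property of $\psi$, adding or removing $\mu'_{>a}$ changes these laws by at most $C\|\mu'\|_{L^2(a,\infty)}$ in total variation. The bound holds on every finite window, and hence on $\mathbb R^{\mathbb N}$. Letting $a\to\infty$ gives absolute continuity in both directions. ∎

*Proof of Proposition 3.2.* Taking $\mu'=v\ell$ shows that $Q_{\theta,v}\sim Q_{\theta,0}$.

Next, start the model from zero at time $-n$. Given $\mathcal F_0$, the law of $Y_{>0}$ is $Q_\theta[\mu_n]$. By (2.7), $\mu_n\ge\kappa$ and $\|\mu_n(s)-\kappa\|_2\le C\ell(s)$. The random measures $\mu_n$ are therefore tight for the vague topology on $[0,\infty)$.

Take a subsequential limit $(Y_{\le0},\mu)$ of the past returns together with $\mu_n$. The $L^2(1,\infty)$ norm of $\mu-\kappa$ is lower semicontinuous in this topology, so $\mu$ satisfies the hypotheses of Lemma B.1 almost surely.

The function $\psi$ is continuous and compactly supported on $[0,\infty)$. We can therefore pass to the limit in the joint characteristic functions. Thus $P_\theta$ is obtained by drawing $(Y_{\le0},\mu)$ and then drawing $Y_{>0}$ from $Q_\theta[\mu]$. By Lemma B.1, $P_\theta$ is equivalent to $\operatorname{Law}(Y_{\le0})\otimes Q_{\theta,0}$. Both assertions follow. ∎

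## C Proof of Proposition 3.3

The proof consists of two mixing lemmata and a Bernstein block argument. The first lemma is a conditional ergodicity statement of the kind proved for Markov signals in [19, 21]. Splicing two copies is a familiar idea for one-dimensional Gibbs measures; compare [7]. Conditional limit theorems for experiments with information loss go back to [18].

Write $\mathcal Y_J$ and $\mathcal Z_J$ for the $\sigma$-fields generated by the coordinates in $J$, and put $\mathcal Y=\mathcal Y_{\mathbb Z}$. Let $\mathbb P$ be the law of $Z$ and let $\mathbb P^\otimes$ be the product law in (S).

**Lemma C.1.** *Up to null sets, $\bigcap_n(\mathcal Y_{>0}\vee\mathcal Z_{>n})=\mathcal Y_{>0}$. The time-reversed statement also holds.*

*Proof.* Let $Z,Z'$ be conditionally independent copies given $\mathcal Y$, and put $Z^{(n)}=(Z_{\le n},Z'_{>n})$. This sequence has the same observations as $Z$.

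Under $\mathbb P^\otimes$, the conditional law of $Z$ given $\mathcal Y$ is a product across the origin. By (S), the conditional law under $\mathbb P$ is equivalent to it, and hence to the product of its own two marginals. So the law of $Z^{(0)}$ has a density with respect to $\mathbb P$. The densities of the $Z^{(n)}$ are shifts of this one, and are uniformly integrable.

Let $A\in\bigcap_n(\mathcal Y\vee\mathcal Z_{>n})$. Then $1_A(Z^{(n)})=1_A(Z')$ almost surely. Choose $A_n\in\mathcal Z_{\le n}$ with $\mathbb P(A\triangle A_n)\to0$. We have $1_{A_n}(Z^{(n)})=1_{A_n}(Z)$, while uniform integrability gives $\mathbb P(Z^{(n)}\in A\triangle A_n)\to0$. Hence $1_A(Z)=1_A(Z')$, which means that $A\in\mathcal Y$.

If also $A\in\mathcal Z_{>0}$, then by equivalence
$$1_A=\mathbb E^\otimes[1_A\mid\mathcal Y]=\mathbb E[1_A\mid\mathcal Y_{>0}].$$
Property (S) is invariant under time reversal. ∎

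**Lemma C.2.** *There are numbers $\delta_n\to0$ with the following property. Let $a,b\ge n$. Let $G_-$ and $G_+$ be bounded by one and measurable with respect to $\mathcal Z_{(-a,-n]}$ and $\mathcal Z_{(n,b]}$, respectively. Then*
$$\mathbb E\Big|\mathbb E[G_-G_+\mid\mathcal Y_{(-a,b]}]-\mathbb E[G_-\mid\mathcal Y_{(-a,0]}]\,\mathbb E[G_+\mid\mathcal Y_{(0,b]}]\Big|\le\delta_n.$$

*Proof.* Let $f=d\mathbb P/d\mathbb P^\otimes$, $f_n=\mathbb E^\otimes[f\mid\mathcal Y_{(-n,n]}]$ and $\mathcal G_n=\mathcal Z_{\le-n}\vee\mathcal Y\vee\mathcal Z_{>n}$. We claim that
$$\delta_n:=2\,\mathbb E^\otimes\big|\mathbb E^\otimes[f\mid\mathcal G_n]-f_n\big|\to0.$$
If $f$ is replaced by a product of bounded functions of the two half-lines, this follows from Lemma C.1 and martingale convergence. Such products span a dense subspace of $L^1(\mathbb P^\otimes)$, which proves the claim.

Denote the two one-sided conditional expectations in the statement by $G'_\pm$. Let $\phi$ be $\mathcal Y_{(-a,b]}$-measurable with $|\phi|\le1$. Then $U=\phi(G_-G_+-G_-'G_+')$ is $\mathcal G_n$-measurable, $|U|\le2$, and $\mathbb E^\otimes[f_nU]=0$. Hence $|\mathbb EU|\le\delta_n$. ∎

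*Proof of Proposition 3.3.* Lemma C.2 with constant $\varphi$ gives strong mixing. For (3.2) we may take $w$ scalar and $\zeta=1$. We begin with $D=1$.

Fix $k$, and put $L=\lfloor T/k\rfloor$ and $n=\lfloor\sqrt T\rfloor$. For $1\le l\le k$, set
$$J_l=((l-1)L+n,\,lL-n],\qquad J_l'=((l-1)L+2n,\,lL-2n],$$
$$U_l=T^{-1/2}\,\mathbb E\Big[\sum_{j\in J_l'}w\circ\tau^{j-1}\Bigm|\mathcal Z_{J_l'}\Big].$$
Admissibility gives $\|S_T-\sum_lU_l\|_2\to0$. It also shows that the variables $kU_l^2$ are uniformly integrable, over $k$ as well as $T$.

Let $a_l$ and $v_l$ be the conditional mean and variance of $U_l$ given $\mathcal Y_{J_l}$. Apply Lemma C.2 successively at the endpoints of the intervals $J_l$. As $T\to\infty$,
$$\mathbb E[e^{iS_T}\mid Y_{1:T}]-\prod_l\mathbb E[e^{iU_l}\mid\mathcal Y_{J_l}]\to0\ \text{ in }L^1,\qquad A_T-\sum_la_l\to0\ \text{ in }L^2.$$
For the second limit, first truncate $U_l$.

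By strong mixing and uniform integrability, the variables $U_l-a_l$ are asymptotically uncorrelated. Thus $\Sigma_T-\sum_l\mathbb Ev_l\to0$. Truncations of the $kv_l$ are asymptotically uncorrelated too, and Chebyshev's inequality gives
$$\lim_{k\to\infty}\limsup_{T\to\infty}\mathbb E\Big|\sum_lv_l-\Sigma_T\Big|=0.$$

Finally, Taylor's formula and uniform integrability give, uniformly in $T$,
$$\mathbb E\big|\mathbb E[e^{i(U_l-a_l)}\mid\mathcal Y_{J_l}]-e^{-v_l/2}\big|\le\mathbb E\big[|U_l-a_l|^2\wedge|U_l-a_l|^3\big]+\mathbb E[v_l\wedge v_l^2]=o(1/k).$$
All factors have modulus at most one, so these errors add. Letting $T\to\infty$ and then $k\to\infty$ proves (3.2) for $D=1$.

For general $D$, note that $S_T$ differs by $o_P(1)$ from a $\mathcal Z_{>n}$-measurable variable. We may therefore replace $D$ by $\mathbb E[D\mid\mathcal Y_{>0}\vee\mathcal Z_{>n}]$. By Lemma C.1, this is within $o(1)$ in $L^1$ of both $\mathbb E[D\mid\mathcal Y_{>0}]$ and $\mathbb E[D\mid Y_{1:T}]$. This proves (3.2).

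To obtain (3.3), take expectations in (3.2) and compare with the same formula for constant $\varphi$. Here $\operatorname{Cov}(S_T)=\operatorname{Cov}(A_T)+\Sigma_T$, and these matrices are bounded. ∎

## D Proof of Proposition 3.4

The tests use empirical characteristic functions. We need a moment bound and an identification lemma.

**Lemma D.1.** *Let $f$ be a trigonometric polynomial of finitely many returns, or a single return. For $p\ge2$, under $Q_{\theta,v}$ or $P_\theta$,*
$$\Big\|\sum_jc_j(f\circ\tau^j-\mathbb Ef\circ\tau^j)\Big\|_p\le C_{f,p}\Big(\sum_jc_j^2\Big)^{1/2}.$$
*The same holds for trigonometric polynomials of finitely many independent layers.*

*Proof.* Take $f=e^{iu\cdot Y}$. By (2.6) and (2.9), the sum is a stochastic integral whose integrand is bounded by
$$C\sqrt{V_t}\sum_j|c_j|(1+|t-j|)^{-1-\alpha}.$$
Apply the BDG, Minkowski and Young inequalities. For independent layers use the product of their martingales $M$. For a single return, BDG applies directly. The stationary statements follow from (2.12) and Fatou's lemma. ∎

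**Lemma D.2.** *If $\overline\Psi_\theta=\overline\Psi_{\theta_0}$, then $\theta=\theta_0$. If $h\cdot\nabla\overline\Psi_{\theta_0}(u)=0$ for all $u$, then $h=0$.*

*Proof.* By (2.5), the Taylor terms of $\overline\Psi_\theta$ at $u=0$, of degrees one to four, are
$$ir\sum_j u_j,\qquad-\frac\kappa{2\lambda}\sum_j u_j^2,\qquad-\frac{i\kappa\rho\nu}{2\lambda}\int u\,(R\star u^2),$$
$$\frac\kappa\lambda\Big\{\frac{\rho^2\nu^2}2\int u\,R\star(u\,R\star u^2)+\frac{\nu^2}8\int(R\star u^2)^2\Big\}.$$
The first two determine $r$ and $\kappa/\lambda$.

Let $j\ge2$. The coefficient of $u_0u_j^2$ in $\int u(R\star u^2)$, and half the coefficient of $u_0^2u_j^2$ in $\int(R\star u^2)^2$, equal
$$\int_0^\infty e^{-jz}\,\frac{(e^z-1)(1-e^{-z})}{z^2}\,\frac{\varrho(z)}{(z^\alpha+\lambda)^\iota}\,dz,$$
with $\iota=0$ and $\iota=1$, respectively.

A finite signed measure on $[0,1]$ is determined by its moments. So $c$ times either sequence determines the function $c\varrho(z)(z^\alpha+\lambda)^{-\iota}$. Suppose that $c\ne0$ and put $c'=c\sin(\pi\alpha)/\pi$. This function is asymptotic to
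$$c'z^{-(1+\iota)\alpha}\quad(z\to\infty),\qquad c'\lambda^{-2-\iota}z^\alpha\quad(z\to0).$$
It therefore determines $\alpha$, $c$ and $\lambda$.

The argument also works to first order. If the derivative of the sequence in direction $h$ vanishes, then so does that of the function. Its logarithmic derivative is
$$\dot c'/c'-(1+\iota)\dot\alpha\log z+o(1)\qquad(z\to\infty).$$
Hence $\dot\alpha=\dot c'=0$. The limit at zero then gives $\dot\lambda=0$.

If $\rho_0\ne0$, use the cubic term with $c=\rho\nu$. The quartic term then determines $\nu$.

If $\rho_0=0$, the cubic term forces $\rho=0$ in the first assertion and $\dot\rho=0$ in the second. The first part of the quartic term then drops out, and we use its second part with $c=\nu^2$. ∎

*Proof of Proposition 3.4.* By the second part of Lemma D.2, there are finitely many sequences $u^l$ for which $\Phi(\theta)=(\widehat P_\theta(u^l))_l$ has an injective derivative at $\theta_0$. By the first part and compactness, we can add finitely many more to obtain
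$$|\Phi(\theta)-\Phi(\theta_0)|\ge c|\theta-\theta_0|$$
on the given compact set. We may suppose that all $u^l$ are supported in $[1,n]$.

Let $\hat\Phi_T$ be the average of $(e^{iu^l\cdot\tau^jY})_l$ over $0\le j\le T-n$. Lemma D.1, (2.12) and $\alpha>\frac12$ give
$$\|\hat\Phi_T-\Phi(\theta)\|_8\le CT^{-1/2}$$
under $Q_{\theta,v}$ and $P_\theta$. Take $E_T=\{|\hat\Phi_T-\Phi(\theta_0)|\le cA/(2\sqrt T)\}$ and apply Markov's inequality. ∎

## E Proof of Theorem 3.1

We identify the symbol of the score, show that it has an admissible representative, and prove that the information converges. We then expand the likelihood ratio. A dot denotes a partial derivative in $\theta$.

For $t>0$, define
$$\xi(t)=\kappa\,\mathbb E\int_0^\infty1_{\{\mathsf S_a<t\}}\exp\Big(-\lambda a+\int_0^aq(t-\mathsf S_{a'})da'\Big)da.$$
For $t\in\mathbb R$, let $\bar\xi(t)$ be the same expression without the indicator. By the time reversal of (2.8),
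$$\xi(t)=\int_0^tR(t-s)(\kappa+q\xi)(s)ds,\qquad\bar\xi(t)=\frac\kappa\lambda+\int_0^\infty R(a)(q\bar\xi)(t-a)da.\tag{E.1}$$
Put
$$g=\dot R\star F+R\star\{(\dot\rho\nu+\rho\dot\nu)(iu)\psi+\nu\dot\nu\psi^2\}.$$

**Lemma E.1.** *The family $\xi$ is bounded for $Q_{\theta,0}$, and $\bar\xi$ is bounded for $P_\theta$. Moreover*
$$\dot\Psi_{\theta,0}=\int_0^\infty\{i\dot ru+\dot\kappa\psi+(\kappa+q\xi)g\}(t)\,dt,\tag{E.2}$$
*and the integrand is Bessel for $Q_{\theta,0}$.*

*Proof.* Let $v=0$. The Itô isometry applied to (2.4) and (2.6) shows that $\mathbb E[V_te^{iu\cdot Y}]/M_0$ solves the first equation in (E.1). It therefore equals $\xi(t)$. Thus $V_t/x$ represents $\xi(t)$ under $Q^x_{\theta,0}$, and $\xi$ is bounded. Moving the starting time to $-\infty$ and using (W2) gives the claim for $\bar\xi$.

We have $\dot\psi=g+R\star(q\dot\psi)$. By Fubini's theorem and (E.1),
$$\int_0^\infty(\kappa+q\xi)(\dot\psi-g)=\int_0^\infty q\xi\dot\psi.$$
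Hence $\kappa\int_0^\infty\dot\psi=\int_0^\infty(\kappa+q\xi)g$, which gives (E.2). The Bessel property follows from Proposition 3.1(ii) and the product rules. ∎

Let $\gamma(t)$ be the vector of the six integrands in (E.2), evaluated at $\theta_0$ and with $\bar\xi$ in place of $\xi$. It is Bessel for $P$, and it commutes with integer shifts. We define $\Delta_T$ as the weight of
$$T^{-1/2}\int_0^T\gamma(t)dt$$
under the marginal of $P$ on $[1,T]$. It is centered. Put $I_T=\operatorname{Cov}(\Delta_T)$, a bounded sequence of matrices.

**Lemma E.2.** *For every $x>0$, the symbol $\int_0^1\gamma$ is represented by an admissible function of four independent layers with law $P^x$.*

*Proof.* The Itô isometry, followed by the stationary limit, shows that $(Y_1-xr)/x$ represents $\int_0^1\bar\xi(iu+\rho\nu\psi)$ under $P^x$. This representative is admissible by Lemma D.1. By (E.1),
$$\frac\kappa\lambda iu(t)=\{\bar\xi(iu+\rho\nu\psi)\}(t)-\rho\nu\bar\xi(t)(R\star F)(t)-iu(t)\int_0^\infty R(a)(q\bar\xi)(t-a)da.$$
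Use this identity for the first term of $\gamma$, and $\psi=R\star F$ for the second. It remains to treat finitely many symbols of the form
$$\int_0^1\!\int_0^\infty k(a)\prod_{l=1}^4\Xi_l(t+c_la)\,da\,dt,\qquad k\in L^1,\quad c_l\in\{-1,0,1\}.$$
Each $\Xi_l$ is one of $1,\bar\xi,iu,\psi$, and at least two of them belong to the Bessel pair $\{iu,\psi\}$.

Let $w_l(t)$ be the weight of $\Xi_l(t)$ on layer $l$, so that $w_l(t+1)=w_l(t)\circ\tau$. The corresponding integral of $\prod_lw_l$ is a representative.

Approximate $w_l$ in $L^2([0,1]\times P^x)$, within $\delta_l$, by a step function $f_l$ whose values are trigonometric polynomials. Center these polynomials when $w_l$ is centered, and extend $f_l$ by shifts. The centered $f_l$ satisfy the Bessel inequality, by Lemma D.1.

Replace the $w_l$ by the $f_l$ one at a time. At each replacement, one of the other three factors satisfies the Bessel inequality. Condition on all layers except the one carrying that factor. The change in the integral over $t\in[0,T]$ then has $L^2$ norm at most $C\delta_l\sqrt T$. The constant depends on the earlier approximations, but not on $\delta_l$, $a$ or $T$. Similarly, restricting $k$ to $[0,A]$ costs at most $C\sqrt T\int_A^\infty|k|$.

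Thus the representative is a limit of centered trigonometric polynomials in the norm $\sup_T\|S_T\|_2$. Each such polynomial is admissible, because it involves finitely many coordinates and satisfies Lemma D.1 with $p=4$. Admissibility is preserved by limits in this norm. ∎

Any finite collection of stationary layers has property (S), by Proposition 3.2. So Proposition 3.3 applies, with $Y$ the sum of the layers. When this sum has law $P$, rule (W1) gives $A_T=\Delta_T$ for the representative of Lemma E.2. Therefore $|\Delta_T|^2$ is uniformly integrable and $\Delta_T$ satisfies (3.3).

**Lemma E.3.** *The matrices $I_T$ converge to a limit $I$.*

*Proof.* We first prove a covariance bound. Let $|G|,|G'|\le1$, where $G$ depends on the returns in $(a,a+L]$, $a\ge1$, and $G'$ depends on $Y_{\le0}$. Then
$$|\operatorname{Cov}_P(G,G')|\le C\int_a^{a+L}s^{-1/2-\alpha}ds.\tag{E.3}$$
By approximation it suffices to treat trigonometric polynomials, in the model started from zero at time $-n$.

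For $t\le0$, (2.6) gives $d\,\mathbb E[G\mid\mathcal F_t]=\nu\sqrt{V_t}\,U_t\,dW_t$. Here $U_t$ is the integral of $G$ against the signed measure with Fourier transform $\psi(t)\mathbb E[e^{iu\cdot Y}\mid\mathcal F_t]$. By (F3), the conditional law of $Y_{>0}$ has $Q_{\theta_0,0}$ as a convolution factor. Proposition 3.1(i) gives $|U_t|\le C\int_a^{a+L}R(s-t)ds$. Consequently
$$\|\mathbb E[G\mid\mathcal F_0]-\mathbb EG\|_2\le C\int_a^{a+L}\|R\|_{L^2(s,\infty)}ds,$$
which proves (E.3).

Next consider $\gamma$ under the marginal of $P$ on $[1,L]$. It vanishes for $t>L$. For $t<0$, Proposition 3.1(i) bounds the $L^1$ norm of each component by $C(k\star1_{(0,L]})(t)$, where $k=R+|\dot R|+(R+|\dot R|)*R$. Since $\int\sqrt a\,k(a)da<\infty$,
$$\int_{-\infty}^0\|\gamma(t)\|_1dt\le C\int k(a)(a\wedge L)da=o(\sqrt L).\tag{E.4}$$

Fix $h$, and let $G$ be $h^\top\Delta_L$ truncated at $\pm b$. Put $L'=L+\lfloor\sqrt L\rfloor$, $n=\lfloor T/L'\rfloor$ and $\overline G=n^{-1/2}\sum_{j<n}G\circ\tau^{jL'}$. By (E.4) and (E.3), respectively,
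$$\mathbb E[h^\top\Delta_T\,\overline G]=\sqrt{nL/T}\,\{\mathbb E[h^\top\Delta_L\,G]+b\,o(1)\},\qquad\operatorname{Var}\overline G\le\mathbb EG^2+b^2o(1).$$
The errors tend to zero as $L\to\infty$, uniformly in $T$. Now
$$h^\top I_Th\ge2\mathbb E[h^\top\Delta_T\overline G]-\operatorname{Var}\overline G.$$
It follows that
$$\liminf_Th^\top I_Th\ge\limsup_L\mathbb E[(h^\top\Delta_L)^2\wedge b^2].$$
Let $b\to\infty$ and use uniform integrability. ∎

By (3.3), $\Delta_T$ converges in law to $\mathcal N(0,I)$ under $P$ and under every $Q_{\theta_0,v}$.

Now fix $h$ and $v$, and restrict all laws to $[1,T]$. Put
$$\theta_T=\theta_0+h/\sqrt T,\qquad\Gamma_T=\Psi_{\theta_T,v}-\Psi_{\theta_0,v},\qquad G_T=T^{-1/2}\int_0^Th^\top\gamma(t)dt.$$

**Lemma E.4.** *For every $x>0$, $\|\Gamma_T-G_T\|_{1,P^x}\to0$. Also*
$$\|\overline\Psi_{\theta_0}-\Psi_{\theta_T,v}\|_{1,Q^{1/2}_{\theta_T,0}}\le C.\tag{E.5}$$

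*Proof.* The part of $\Gamma_T$ involving $v$ is $v\int_0^T\{(\ell\psi)_{\theta_T}-(\ell\psi)_{\theta_0}\}$. By Proposition 3.1(i), its norm under either law in the statement is $O(T^{1/2-\alpha'})$ for some $\alpha'>\frac12$.

Expand the remaining part about $\theta_0$. The third-order remainder has norm $O(T^{-1/2})$. The second-order term is
$$\frac1{2T}\int_0^T\partial_h^2(\kappa\psi)(t)dt.$$
By Proposition 3.1(i), the integral over $[0,1]$ has a centered integrable weight under the two-sided law $P^x$. The displayed term is represented by half the average of its shifts. It tends to zero in $L^1$ by the ergodic theorem.

The first-order term is given by (E.2), and differs from $G_T$ only through $\bar\xi-\xi$. The argument for (A.1) gives $\|\bar\xi(t)-\xi(t)\|_1\le\kappa\int_t^\infty R$. This difference therefore contributes $O(T^{1/2-\alpha})$, which proves the first assertion.

For (E.5), expand instead about $\theta_T$. The first-order term is bounded by Lemma E.1, and the second-order remainder by Proposition 3.1(i). So $\Gamma_T$ has bounded norm under $Q^{1/2}_{\theta_T,0}$. It remains to consider
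$$\overline\Psi_{\theta_0}-\Psi_{\theta_0,v}=\frac{\kappa\nu^2}{2\lambda}\int_{-\infty}^0\psi^2-\int_0^T(m-\kappa/\lambda)F,$$
where all quantities are evaluated at $\theta_0$.

The first integral has bounded norm, since $\|\psi(t)^2\|_1\le C(1+|t|)^{-2\alpha}$ for $t<0$. In the second, replacing $F_{\theta_0}$ by $F_{\theta_T}$ costs $O(T^{1/2-\alpha})$. The resulting integral is bounded by the Bessel property, because $m-\kappa/\lambda\in L^2$. ∎

Define the Hermite polynomials by $\sum_ky^k\mathcal H_k(d,c)/k!=e^{yd-y^2c/2}$. For $0<\eta<\frac12$, put
$$Q^{(\eta)}=P^\eta*Q_{\theta_0,v}^{1-\eta},$$
and let $D^{(\eta)}$ be its density with respect to $P$ on $\mathbb R^{\mathbb N}$.

**Lemma E.5.** *Fix $\eta$ and $k\ge0$. The signed measure with Fourier transform $\Gamma_T^k\widehat Q^{(\eta)}$ has $P$-density*
$$D^{(\eta)}\,\mathcal H_k(h^\top\Delta_T,h^\top Ih)+o_P(1).$$
*Moreover $\limsup_T\|\Gamma_T^k\|_{1,P^\eta}\le c_\eta^k\sqrt{k!}$, where $c_\eta$ does not depend on $k$.*

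*Proof.* The case $k=0$ is martingale convergence, so let $k\ge1$. Lemma E.4 and (W1) give $\|\Gamma_T^k-G_T^k\|_{1,P^\eta}\to0$. We may therefore work with $G_T^k$.

Split $P^\eta$ into $k$ independent groups of four equal layers. On group $l$, Lemma E.2 provides a normalized sum $S_T^l$ representing $G_T$. Add one layer with law $P^{1-\eta}$, and on it put $D=dQ^{1-\eta}_{\theta_0,v}/dP^{1-\eta}$, the density on $\mathbb R^{\mathbb N}$. If $Y$ is the sum of all the layers, the required density is
$$\mathbb E\Big[D\prod_{l=1}^kS_T^l\Bigm|Y_{1:T}\Big].\tag{E.6}$$

By independence, $\prod_lS_T^l$ is bounded in $L^2$, and its product with $D$ is uniformly integrable. Each $S_T^l$ has conditional mean $h^\top\Delta_T$, by (W1). The $S_T^l$ are centered and independent. Hence every off-diagonal entry of the matrix $\Sigma_T$ in Proposition 3.3 equals $-h^\top I_Th$.

Fourier inversion extends (3.2) to smooth compactly supported functions of $(S_T^l)_l$. Truncation and the tightness of $\Delta_T$ then extend it to the product, with convergence in probability.

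Consider a Gaussian vector of length $k$ whose means all equal $d$ and whose off-diagonal covariances all equal $-c$. By Wick's formula, the expectation of the product of its coordinates is $\mathcal H_k(d,c)$. The diagonal variances play no role. Since $\mathbb E[D\mid Y_{>0}]=D^{(\eta)}$, this gives the asserted limit of (E.6).

For the norm bound, repeat the argument without the last layer. The weight of $G_T^k$ under $P^\eta$ is uniformly integrable. It equals $\mathcal H_k(A_T,\operatorname{Var}A_T)+o_P(1)$, where $A_T$ is the weight of $G_T$ under $P^\eta$. The variance of $A_T$ is at most
$$c_\eta^2:=\sup_T\|G_T\|^2_{2,P^\eta}<\infty.$$
By (3.3), every subsequential limit of $A_T$ is centered Gaussian, with the limiting variance. Finally, $\mathbb E\mathcal H_k(A,c)^2=c^kk!$ when $A\sim\mathcal N(0,c)$. ∎

*Proof of Theorem 3.1.* For $0\le y\le1-\eta$, put
$$Q_{T,y}=P^\eta*Q_{\theta_0,v}^{1-\eta-y}*Q_{\theta_T,v}^{y},\qquad\text{so that}\qquad\widehat Q_{T,y}=\widehat Q^{(\eta)}e^{y\Gamma_T}.$$
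Apply Taylor's formula in $y$ with $n$ terms and integral remainder. Every $Q_{T,y}$ has the convolution factor $P^\eta$. So the remainder has total variation at most $\|\Gamma_T^n\|_{1,P^\eta}/n!$, whose upper limit is at most $c_\eta^n/\sqrt{n!}$. Letting $T\to\infty$ and then $n\to\infty$, Lemma E.5 gives
$$\frac{dQ_{T,1-\eta}}{dP}=D^{(\eta)}\exp\Big\{(1-\eta)h^\top\Delta_T-\tfrac12(1-\eta)^2h^\top Ih\Big\}+o_P(1).$$

Next apply (W3) and (E.5) to the laws $P^y*Q_{\theta_T,v}^{1-y}$, $0\le y\le\eta$. This gives
$$\|Q_{T,1-\eta}-Q_{\theta_T,v}\|_{\rm tv}\le C\eta,$$
with $C$ independent of $\eta$ and $T$. The case $h=0$ gives $\mathbb E|D^{(\eta)}-D_v|\le C\eta$.

Write $\Lambda_T(h,v)$ for the density of $Q_{\theta_T,v}$ with respect to $P$ on $[1,T]$. Letting $\eta\to0$, we obtain
$$\Lambda_T(h,v)=D_v\exp\{h^\top\Delta_T-\tfrac12h^\top Ih\}+o_P(1).\tag{E.7}$$
Dividing by $\Lambda_T(0,v)$, which tends to $D_v>0$, proves the LAN expansion.

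It remains to show that $I$ is positive definite. Suppose that $h^\top Ih=0$ with $h\neq0$. By rescaling, $A=|h|$ can be arbitrarily large. Equation (E.7) and Scheffé's lemma give $\Lambda_T(h,v)\to D_v$ in $L^1$. Proposition 3.4 then gives, for large $T$,
$$Q_{\theta_0,v}(E_T)\le CA^{-8}+o(1),\qquad P(E_T^c)\le CA^{-2}.$$
For large $A$ this contradicts $Q_{\theta_0,v}\ll P$. ∎

## F Proof of Theorem 3.2

We follow Le Cam's testing argument [20, Chapter 10], working under $P$. A jointly measurable version of $D_v$ is $\limsup_T\Lambda_T(0,v)$. Put
$$\Lambda_T^*(h,v)=D_v\exp\{h^\top\Delta_T-\tfrac12h^\top Ih\}.$$
We show that, in probability,
$$\iint(1+|h|)\,\big|\pi(\theta_0+h/\sqrt T)\Lambda_T(h,v)-\pi(\theta_0)\Lambda_T^*(h,v)\big|\,dh\,\pi_0(dv)\to0.\tag{F.1}$$

First take $|h|\le A$, and set $\Lambda_T^b=\Lambda_T^*1_{\{|\Delta_T|\le b\}}\le e^{Ab}D_v$. By (E.7) and dominated convergence, $\mathbb E(\Lambda_T^b-\Lambda_T)^+\to0$. Also $\mathbb E\Lambda_T=1$, and $\Delta_T$ is asymptotically $\mathcal N(0,I)$ under $D_vP$. Therefore
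$$\mathbb E|\Lambda_T-\Lambda_T^b|\longrightarrow\mathbb P(|\mathcal N(Ih,I)|>b).$$
Integrate in $(h,v)$ by bounded convergence, and then let $b\to\infty$. Since $\Delta_T$ is tight and $\pi$ is continuous at $\theta_0$, the part of (F.1) over $|h|\le A$ tends to zero in probability.

For $|h|>A$, Proposition 3.4 gives
$$\mathbb E\Big[1_{E_T}\iint_{|h|>A}(1+|h|)\,\pi(\theta_0+h/\sqrt T)\Lambda_T\,dh\,\pi_0(dv)\Big]\le C\int_{|h|>A}|h|^{-7}dh\le\frac CA,$$
while $P(E_T^c)\le CA^{-2}$. The corresponding integral of $\Lambda_T^*$ is small in probability for large $A$, uniformly in $T$. This holds because $I$ is positive definite, $\Delta_T$ is tight, and $\mathbb E\int D_v\,\pi_0(dv)=1$. This proves (F.1).

Finally, the total mass of $\Lambda_T^*\,dh\,\pi_0(dv)$ is at least a positive constant times $\int D_v\,\pi_0(dv)>0$. After normalization this measure is $\mathcal N(I^{-1}\Delta_T,I^{-1})\otimes\pi_\infty$. So (F.1) gives both the total variation limit and the expansion of the posterior mean. Proposition 3.2 transfers both statements to $Q_{\theta_0,v_0}$. ∎

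## References

[1] Abi Jaber, E. & El Euch, O. (2019). Markovian structure of the Volterra Heston model. *Statist. Probab. Lett.* 149.

[2] Abi Jaber, E., Larsson, M. & Pulido, S. (2019). Affine Volterra processes. *Ann. Appl. Probab.* 29.

[3] Ben Alaya, M., Friesen, M. & Kremer, J. (2024). Ergodicity and law-of-large numbers for the Volterra Cox–Ingersoll–Ross process. Preprint.

[4] Bickel, P., Ritov, Y. & Rydén, T. (1998). Asymptotic normality of the maximum-likelihood estimator for general hidden Markov models. *Ann. Statist.* 26.

[5] Bolko, A., Christensen, K., Pakkanen, M. & Veliyev, B. (2023). A GMM approach to estimate the roughness of stochastic volatility. *J. Econometrics* 235.

[6] Bourdon, A. & Jeannin, T. (2026). Moments in rough Bergomi and boundary attainment in rough Heston. arXiv:2606.07482.

[7] Bricmont, J., Lebowitz, J. & Pfister, C. (1979). On the equivalence of boundary conditions. *J. Stat. Phys.* 21.

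[8] Chong, C., Hoffmann, M., Liu, Y., Rosenbaum, M. & Szymanski, G. (2024). Statistical inference for rough volatility: minimax theory. *Ann. Statist.* 52.

[9] de Gunst, M. & Shcherbakova, O. (2008). Asymptotic behavior of Bayes estimators for hidden Markov models with application to ion channels. *Math. Methods Statist.* 17.

[10] Douc, R., Moulines, E. & Rydén, T. (2004). Asymptotic properties of the maximum likelihood estimator in autoregressive models with Markov regime. *Ann. Statist.* 32.

[11] Douc, R., Olsson, J. & Roueff, F. (2020). Posterior consistency for partially observed Markov models. *Stochastic Process. Appl.* 130.

[12] El Euch, O. & Rosenbaum, M. (2018). Perfect hedging in rough Heston models. *Ann. Appl. Probab.* 28.

[13] El Euch, O. & Rosenbaum, M. (2019). The characteristic function of rough Heston models. *Math. Finance* 29.

[14] Friesen, M. & Jin, P. (2024). Volterra square-root process: stationarity and regularity of the law. *Ann. Appl. Probab.* 34.

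[15] Huber, F. (2026). Pathwise non-uniqueness of the rough CIR and the rough Heston model. arXiv:2612.01310.

[16] Jasra, A., Ruzayqat, H. & Wu, A. (2023). Bayesian parameter inference for partially observed stochastic Volterra equations. arXiv:2310.03114.

[17] Last, G. & Penrose, M. (2017). *Lectures on the Poisson Process.* Cambridge University Press.

[18] Le Cam, L. & Yang, G. (1988). On the preservation of local asymptotic normality under information loss. *Ann. Statist.* 16.

[19] Tong, X. & van Handel, R. (2014). Conditional ergodicity in infinite dimension. *Ann. Probab.* 42.

[20] van der Vaart, A. (1998). *Asymptotic Statistics.* Cambridge University Press.

[21] van Handel, R. (2009). The stability of conditional Markov processes and Markov chains in random environments. *Ann. Probab.* 37.

[22] Xiong, J. & Zheng, J. (2026). Pathwise nonuniqueness for fractional Volterra equations in the subcritical regime. arXiv:2612.05782.

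[23] *Local asymptotic normality for partially observed fractional stochastic volatility models with non-Gaussian noise* (2026). arXiv:2612.36936.
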